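# Sharp bounds on the complexity of hyperconcepts

Claude

*Autonomous unpublished manuscript*

## Abstract

The hyperconcept of a hypothesis $h$ on an $n$-point domain indicates the samples of size $m$ on which $h$ has margin at least $\gamma$. Ratsaby (2006) stated a bound on the number of hyperconcepts in terms of the fat-shattering dimension and $k=n-m$. We show that this bound is false as stated, and replace it by an optimal one. If hypotheses may be perturbed by less than $\alpha$, and the dimension at scale $\alpha$ is at most $d\le k/2$, then the worst-case logarithm of this number is

$$d\log(n/k)+\Theta\big(d\log^2(k/d)\big).$$

For fixed $k$ and $d$ the count therefore has order $n^d$, where earlier results give $n^{O(d\log n)}$. For every $m$, the upper bound also holds when $k$ bounds the number of points whose margin is within $\alpha$ of $\gamma$. At finer scales the power 2 falls to $1+1/s$. A similar sharp bound, with the pseudo-dimension in the second term, holds without perturbation.

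*Keywords:* Large-margin samples; Fat-shattering dimension; Partial concepts; Sauer's lemma

## 1. Introduction

Error bounds for a real-valued classifier improve when it has a large margin on the training sample. To measure the information carried by such samples, Ratsaby [13] assigned to each hypothesis the set of all its large-margin samples, and took the logarithm of the number of these sets as their complexity. His estimate has the form of a classical covering bound, except that the size $n$ of the domain is replaced by the number $n-m$ of points left out of a sample.

This estimate fails for two reasons. A dimension at a fixed scale cannot detect small oscillations around the margin threshold, and the dependence on $n$ cannot be removed altogether. Allowing a small perturbation of the hypotheses overcomes the first difficulty. Covering bounds [1,2,14] and bounds for partial concepts [3,4] then apply, but they do not depend on $m$.

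Our main result (Theorem 3) shows that $n$ enters through a single logarithm, whose coefficient is exactly the fat-shattering dimension. The rest of the bound is independent of $n$ once $n-m$ is given. The proof rests on an extension of Sauer's lemma to concepts with a limited number of undefined values (Lemma 1). This lemma also yields a bound on the unperturbed count (Theorem 4). Theorem 5 supplies lower bounds.

## 2. Basic notations and definitions

Logarithms are to base 2. Let $|X|=n$ and $1\le m\le n$, and let $\mathcal H$ be a nonempty class of functions from $X$ to $[0,B]$.

A set $U\subseteq X$ is *$\delta$-shattered* if there are numbers $\tau_x$, $x\in U$, such that for every $U'\subseteq U$ some $h\in\mathcal H$ has $h(x)\ge\tau_x+\delta$ on $U'$ and $h(x)\le\tau_x-\delta$ on $U\setminus U'$. The largest size of such a set is $\mathrm{fat}_\delta(\mathcal H)$. Using $h(x)\ge\tau_x$ and $h(x)<\tau_x$ instead defines the *pseudo-dimension* $\dim_p(\mathcal H)$.

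Fix $0<\gamma\le B/2$ and put $\tau_\pm=B/2\pm\gamma$. The *margin* of $h$ at $x$ is $\mu_h(x)=|h(x)-B/2|$. The *hyperconcept* of $h$ is the indicator of

$$A_{\gamma,h}=\{S\subseteq X:\ |S|=m,\ \mu_h(x)\ge\gamma\text{ for all }x\in S\},$$

and $\mathcal H'_\gamma$ is the class of hyperconcepts of members of $\mathcal H$. The set $Z_h=\{x:\mu_h(x)<\gamma\}$ determines $A_{\gamma,h}$. If $|Z_h|>n-m$ then $A_{\gamma,h}$ is empty, and otherwise $A_{\gamma,h}$ determines $Z_h$.

A *partial concept* on a set $V$ is a map $c:V\to\{0,1,*\}$. It is *defined* where $c\ne *$, and the remaining points are its *stars*. Two partial concepts are *compatible* if they agree wherever both are defined. A *disambiguation* of a class $\mathcal C$ is a subset of $\{0,1\}^V$ that contains an extension of every member of $\mathcal C$.

The class $\mathcal C$ *shatters* $U$ if every element of $\{0,1\}^U$ is the restriction of a member. Write $VC(\mathcal C)$ for the largest size of a shattered set and, for finite $V$, write $\mathrm{sh}(\mathcal C)$ for the number of shattered sets. If $VC(\mathcal C)\le d$ then $\mathrm{sh}(\mathcal C)\le\Phi_d(|V|)$, where

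$$\Phi_d(u)=\sum_{i\le d}\binom ui\le(ey/d)^d\qquad\text{for }y\ge\max\{u,d\}.$$

For $d=0$ the last expression is read as 1. We also use the fact that $(ey/d)^d$ increases with $d$ for $d\le y$.

For every $v\in V$ we have the standard inequality [3,12]

$$\mathrm{sh}(\{c\in\mathcal C:c(v)=0\})+\mathrm{sh}(\{c\in\mathcal C:c(v)=1\})\le\mathrm{sh}(\mathcal C).\tag{1}$$

Indeed, neither subclass shatters a set containing $v$, and if both shatter $U$ then $\mathcal C$ also shatters $U\cup\{v\}$.

Finally, for $\delta>0$ associate with $h$ the partial concept $h^\delta$ on $X\times\mathbb R$ given by

$$h^\delta(x,\tau)=\begin{cases}1&\text{if }h(x)\ge\tau+\delta,\\0&\text{if }h(x)\le\tau-\delta,\\ *&\text{otherwise.}\end{cases}$$

A set shattered by these concepts cannot contain two points with the same first coordinate. Hence their VC-dimension is at most $\mathrm{fat}_\delta(\mathcal H)$.

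## 3. Overview of the problem

Theorem 3 of [13] asserts that if $1\le\mathrm{fat}_{\gamma/2}(\mathcal H)\le n-m$ and $d=\mathrm{fat}_{\gamma/16}(\mathcal H)$, then

$$\log|\mathcal H'_\gamma|\le d\log\frac{8eB(n-m)}{\gamma d}\,\log\frac{16B^2(n-m)}{\gamma^2}+2.\tag{2}$$

Two examples show what must be changed.

**Example 1.** Let $0<\alpha<\gamma/16$ and $\gamma+\alpha\le B/2$. Take all functions with values in $\{\tau_+-\alpha,\tau_++\alpha\}$, together with the constant $B/2$. Then $\mathrm{fat}_\delta=1$ for $\alpha<\delta\le\gamma/2$, since shattering two points requires four functions at mutual sup-distance at least $2\delta$. Every subset of $X$ occurs as some $Z_h$. For $m=1$ we get $\log|\mathcal H'_\gamma|=n$, whereas the right side of (2) is $O(\log^2n)$.

**Example 2.** Take the $n$ functions that equal $B/2$ at one point and $B$ elsewhere, and let $m=n-1$. Then $d=1$ and $|\mathcal H'_\gamma|=n$, but the right side of (2) is independent of $n$. This example also contradicts Claim 1 of [13].

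Example 1 shows that a bound in terms of the fat-shattering dimension alone must permit some approximation, say to within $\alpha$ in the sup-norm. Covering numbers then give upper bounds.

Alon et al. [2] bound the logarithm of the covering number by the dimension times a squared logarithm. Rudelson and Vershynin [14] lower the power to $1+\varepsilon$, using the dimension at a scale of order $\varepsilon\alpha$. Aiyer et al. [1] obtain $O(\log^2n)$ from any scale below $\alpha$ and $O(\log n)$ from any scale below $\alpha/4$, with constants depending on the scales and the dimension. At scale $\alpha$ itself, the relevant result is Theorem 12 of Alon, Hanneke, Holzman and Moran [3].

**Theorem 1** ([3]). *A class of partial concepts of VC-dimension $d\ge1$ on $u\ge2$ points has a disambiguation of size $u^{O(d\log u)}$.*

Alon, Hanneke, Moran and Waknine [4] show that the logarithm in this exponent cannot be removed for any $d$. Their lower bound, like ours, uses the following result of Pabbaraju.

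**Theorem 2** ([11]). *There is $c_1>0$ such that, for every sufficiently large $\ell$, some graph whose edges are partitioned into at most $\ell$ complete bipartite graphs has chromatic number at least $2^{c_1\log^2\ell}$.*

Theorem 3 of [11] is worded for an infinite sequence of sizes, so we recall how the reduction of [5] gives all large sizes. For every large $t$, the construction in Theorems 1 and 2 of [11] gives a Boolean matrix whose ones are partitioned into $2^{O(t)}$ rectangles, and whose zeros need $2^{\Omega(t^2)}$ all-zero rectangles to be covered. Take the zero entries as vertices. Let $L_i$ be those in the rows of the $i$th rectangle and $R_i$ those in its columns, and join $L_i$ to $R_i$. An independent set spans an all-zero rectangle, so the chromatic number $\chi$ is $2^{\Omega(t^2)}$.

Every edge is covered once or twice. Those covered twice are partitioned by the pairs $(L_i\cap R_j,R_i\cap L_j)$, $i<j$. Either they form a graph of chromatic number at least $\sqrt\chi$, or a class of an optimal colouring of that graph induces a subgraph of chromatic number at least $\sqrt\chi$ in the original graph. In the latter subgraph every edge is covered once. Taking $t$ to be a small multiple of $\log\ell$ gives Theorem 2.

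## 4. Counting hyperconcepts

For $\alpha>0$ define

$$N_\alpha(\mathcal H)=\min_{\mathcal G}|\mathcal G'_\gamma|,$$

where $\mathcal G\subseteq[0,B]^X$ ranges over the classes containing, for each $h\in\mathcal H$, a function $g$ with $\|g-h\|_\infty<\alpha$. Such a function satisfies

$$A_{\gamma+\alpha,h}\subseteq A_{\gamma,g}\subseteq A_{\gamma-\alpha,h}.$$

Thus $\log N_\alpha(\mathcal H)$ is the description length of a set of large-margin samples when the margin is specified to accuracy $\alpha$.

Call $x$ an *$\alpha$-borderline point* of $h$ if $|\mu_h(x)-\gamma|<\alpha$. Let $\kappa_\alpha(\mathcal H)$ be the largest number of such points of any $h\in\mathcal H$. Our main result is the following.

**Theorem 3.** *Let $0<\alpha\le\gamma$, and let $s,D,k$ be positive integers with*

$$\mathrm{fat}_{\alpha/(2s-1)}(\mathcal H)\le D\le k\le n,\qquad k\ge\min\{n-m,\kappa_\alpha(\mathcal H)\}.$$

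*Then*

$$\log N_\alpha(\mathcal H)\le\mathrm{fat}_\alpha(\mathcal H)\log\frac nk+15D\Big(\log\frac{9sk}{D}\Big)^{1+1/s}.$$

In particular, if $d=\mathrm{fat}_{\gamma/16}(\mathcal H)$ satisfies $1\le d\le n-m$, then (2) is replaced by

$$\log N_{\gamma/16}(\mathcal H)\le d\log\frac n{n-m}+15d\log^2\frac{9(n-m)}d.$$

The ratio $B/\gamma$ no longer appears. In general, choosing $s=\lceil\log\log(9k/D)\rceil$ leaves a single logarithm in the second term, at a scale that does not depend on $n$. When $k$ is proportional to $n$, Theorem 3 has the same form as the bounds reviewed above. The gain is that everything except its first term involves $k$ in place of $n$.

The original quantity $|\mathcal H'_\gamma|$ obeys a bound of the same kind.

**Theorem 4.** *Let $\alpha>0$, and let $k\le n$ be an integer with $k\ge\kappa_{2\alpha}(\mathcal H)$ and $k\ge\mathrm{fat}_\alpha(\mathcal H)$. If $D=\min\{k,\dim_p(\mathcal H)\}\ge1$, then for every $m$,*

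$$\log|\mathcal H'_\gamma|\le\mathrm{fat}_\alpha(\mathcal H)\log\frac nk+43D\log\frac{9k}D.$$

A direct use of Sauer's lemma would put the pseudo-dimension in front of $\log n$. Note also that $\alpha$ need not decrease with $\gamma$, so the bound does not diverge as $\gamma\to0$. This addresses the question about small margins raised in [13].

**Theorem 5.** *Let $0<\alpha\le\gamma$ and $\gamma+2\alpha\le B/2$, and let $d,D,k$ be positive integers with $k\le n-m$.*

*(a) If $k\ge2d$, there is a class with $\mathrm{fat}_\alpha(\mathcal H)\le d$ and $\kappa_\alpha(\mathcal H)\le k$ such that, for an absolute constant $c>0$,*

$$\log N_\alpha(\mathcal H)\ge d\log\frac nk+cd\log^2\frac kd.$$

*(b) If $d\le D\le k/8$, there is a class with $\mathrm{fat}_\alpha(\mathcal H)\le d$, $\dim_p(\mathcal H)\le D$ and $\kappa_{2\alpha}(\mathcal H)\le k$ such that*

$$\log|\mathcal H'_\gamma|\ge d\log\frac nk+D\log\frac k{4D}.$$

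Hence, in Theorem 3 with $s=1$ and in Theorem 4, the first term is exact and the second has the correct order. By Example 1, the scale $\alpha$ in Theorem 3 cannot be increased.

## 5. Proof of Theorem 3

The main step reduces the problem to domains whose size is independent of $n$.

**Lemma 1.** *Let $0\le d\le D\le k$ be integers with $D\ge1$. Let $\mathcal C$ be a class of partial concepts on a finite set $V$, each with at most $k$ stars, and suppose that $VC(\mathcal C)\le d$. Then there is a family of at most*

$$\Phi_d(|V|)\,(ek/D)^{9D}$$

*partial concepts, each with at most $25k^2/D$ stars, such that every member of $\mathcal C$ is compatible with one of them.*

We first treat *$\ell$-sparse* classes, whose members equal 0 at all but at most $\ell$ points. Write $\mathcal C_U$ for the set of members of $\mathcal C$ that equal 1 throughout $U$.

Call a class *resolvable* if, for each of its subclasses with at least two members, there is a point at which all members of that subclass are defined and do not all agree. Let $\psi(\mathcal C)$ be the largest size of a resolvable subclass of $\mathcal C$. This is at least 1 when $\mathcal C$ is nonempty. By (1) and induction, a resolvable class shatters at least as many sets as it has members. Therefore

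$$\psi(\mathcal C)\le\mathrm{sh}(\mathcal C).\tag{3}$$

The next claim says that $\psi$ can be double-counted like a cardinality. Its proof uses Lubell's random ordering [10] and is related to the sampling argument of Clarkson and Shor [6].

**Claim 1.** *If $\mathcal C$ is $\ell$-sparse and $0\le t\le\ell$, then*

$$\sum_{|U|=t}\psi(\mathcal C_U)\le\binom\ell t\psi(\mathcal C).$$

**Proof.** For every $t$-set $U$ choose a largest resolvable class $\mathcal W_U\subseteq\mathcal C_U$. Order $V$ uniformly at random. Retain a pair $(U,c)$ with $c\in\mathcal W_U$ if $U$ consists of the first $t$ points of $\{v:c(v)\ne0\}$. Each pair is retained with probability at least $1/\binom\ell t$, and no concept is retained twice. It therefore suffices to show that the retained concepts always form a resolvable class.

Take two or more retained pairs. If they share the same $U$, use the resolvability of $\mathcal W_U$. Otherwise let $v$ be the first point that lies in some but not all of their sets $U$. These sets have the same elements before $v$, and there are fewer than $t$ such elements.

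If $v\in U$ then $c(v)=1$. If $v\notin U$, then $U$ has an element after $v$. Since $U$ is an initial segment of the set where $c\ne0$, this forces $c(v)=0$. So all the chosen concepts are defined at $v$, and both values occur. $\square$

**Claim 2.** *Let $\mathcal C$ be $\ell$-sparse with $VC(\mathcal C)\le D$, where $1\le D\le\ell$. Put $L=e\ell/D$ and $K=L^D$. There is a family of at most $K^2\,\mathrm{sh}(\mathcal C)$ sets, each of size at most $\ell L$, such that for every $c\in\mathcal C$ one of them contains $c^{-1}(1)$.*

**Proof.** Summing Claim 1 over $t\le D$ gives, for every $\mathcal F\subseteq\mathcal C$,

$$\sum_{|U|\le D}\psi(\mathcal F_U)\le K\psi(\mathcal F).\tag{4}$$

By (3), the right side is at most $K\,\mathrm{sh}(\mathcal F)$. Hence every nonempty $\mathcal F$ shatters a set $U$ with $\psi(\mathcal F_U)\le K$. This allows the following construction.

**Procedure P.** *Start with $\mathcal F=\mathcal C$. While $\mathcal F$ is nonempty, choose a set $U$ shattered by $\mathcal F$ with $\psi(\mathcal F_U)\le K$, output $\mathcal F_U$ as a part, and delete this part from $\mathcal F$.*

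After the deletion, $U$ is no longer shattered. So the procedure partitions $\mathcal C$ into at most $\mathrm{sh}(\mathcal C)$ parts $\mathcal P$, each with $\psi(\mathcal P)\le K$.

Within a part we use a fingerprint argument in the manner of [8]. For each $U$ with $|U|\le D$ and $\mathcal P_U\ne\emptyset$, put

$$Y_U=\{v:\psi(\mathcal P_{U\cup\{v\}})\ge\psi(\mathcal P_U)/L\}.$$

By (4) there are at most $K^2$ such sets $U$. Claim 1, applied to $\mathcal P_U$ with $t=1$, gives $|Y_U|\le\ell L$.

Given $c\in\mathcal P$, start from $U=\emptyset$ and add a point of $c^{-1}(1)\setminus Y_U$ to $U$ as long as one exists. Throughout, $c\in\mathcal P_U$. After $j\ge1$ additions we have $1\le\psi(\mathcal P_U)<L^{D-j}$. The process therefore stops with $|U|<D$ and $c^{-1}(1)\subseteq Y_U$. $\square$

We now drop the sparsity assumption. Obtaining a fractional cover from a prediction rule and then rounding it is also the plan of [4]. Here both steps must avoid losing any factor that grows with $|V|$.

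**Claim 3.** *Under the hypotheses of Lemma 1, some partial concept with at most $25k^2/D$ stars is compatible with at least $|\mathcal C|/M$ members of $\mathcal C$, where*

$$M=2e^D(3ek/D)^{2D}\,\Phi_d(|V|).$$

**Proof.** We use the one-inclusion theorem [7]: in a subset of $\{0,1\}^U$ of VC-dimension at most $D$, the pairs differing in exactly one coordinate can be oriented so that all out-degrees are at most $D$. For every $U\subseteq V$, fix such an orientation on the set $\mathcal A_U$ of star-free restrictions of members of $\mathcal C$ to $U$.

For $R\subseteq V$ and $\sigma\in\{0,1\}^R$, extend $\sigma$ to $z_\sigma\in\{0,1\}^V$ as follows. Given $v\notin R$, consider the extensions of $\sigma$ in $\mathcal A_{R\cup\{v\}}$. If there is one, use its value at $v$. If there are two, use the head of the edge between them. If there are none, use 0. The out-degree bound gives, whenever $c\in\mathcal C$ is defined throughout $U$,

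$$\big|\{v\in U:z_{c|_{U\setminus\{v\}}}(v)\ne c(v)\}\big|\le D.\tag{5}$$

Put each point into $R$ independently with probability $\rho=D/(D+k)$. A given $c$ is defined throughout $R$ with probability at least $(1-\rho)^k\ge e^{-D}$. Condition on this event, and call $v$ an *error* if $c$ is defined at $v$ and $z_{c|_R}(v)\ne c(v)$.

An error $v$ lies outside $R$, and the probability of $R$ is $(1-\rho)/\rho$ times that of $R\cup\{v\}$. Summing (5) over the sets $U=R\cup\{v\}$ shows that the expected number of errors is at most $D(1-\rho)/\rho=k$. By Markov's inequality, there are at most $2k$ errors with conditional probability at least $1/2$.

We can thus fix $R$ so that at least $e^{-D}|\mathcal C|/2$ concepts are defined on $R$ and have at most $2k$ errors. Divide these into classes $\mathcal C^\sigma$ according to their restriction $\sigma$ to $R$. Repeated use of (1) gives

$$\sum_\sigma\mathrm{sh}(\mathcal C^\sigma)\le\mathrm{sh}(\mathcal C)\le\Phi_d(|V|).\tag{6}$$

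Interchanging 0 and 1 wherever $z_\sigma=1$ makes $\mathcal C^\sigma$ a $3k$-sparse class with the same shattered sets. Apply Claim 2 to it. For each resulting set $Y$, form the partial concept equal to $*$ on $Y$ and to $z_\sigma$ elsewhere. It has at most $9ek^2/D\le25k^2/D$ stars, and every member of $\mathcal C^\sigma$ is compatible with one of these concepts.

By (6), their total number is at most $(3ek/D)^{2D}\Phi_d(|V|)$. The claim follows by averaging. $\square$

**Proof of Lemma 1.** Assume $\mathcal C\ne\emptyset$. Applying Claim 3 greedily to $\mathcal C$ would lose a factor $\ln|\mathcal C|$, so we first replace the class.

Call a pattern $\sigma\in\{0,1\}^U$ *forbidden* if $|U|\le d+1$ and $\sigma$ is not the restriction of a member of $\mathcal C$. Call a partial concept *admissible* if it has no forbidden restriction. Members of $\mathcal C$ are admissible. Every $(d+1)$-set carries a forbidden pattern, so the admissible concepts have VC-dimension at most $d$.

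Let $\mathcal C^+$ consist of the admissible concepts that have at most $k$ stars and no proper admissible extension. Every member of $\mathcal C$ extends to a member of $\mathcal C^+$, so it suffices to prove the conclusion for $\mathcal C^+$.

A fixed $z\in\{0,1\}^V$ extends at most $(d+1)^k$ members of $\mathcal C^+$. To see this, note that such a member is determined by its set of stars. This is a minimal set meeting every $U$ for which $z|_U$ is forbidden. Every such minimal set can be built by repeatedly taking the first $U$ not yet met and adding one of its at most $d+1$ points. At most $k$ steps are needed, which gives the bound.

Consequently, a partial concept with at most $25k^2/D$ stars is compatible with at most

$$\Delta=2^{25k^2/D}(d+1)^k$$

members of $\mathcal C^+$. Claim 3 now gives $|\mathcal C^+|\le M\Delta$.

As in the greedy covering argument of [9], apply Claim 3 repeatedly to the members of $\mathcal C^+$ not yet covered. After $\lceil M\ln\Delta\rceil$ steps at most $M$ remain, and we add these to the family themselves. Since $\ln\Delta\le19k^2$, the family has at most $21k^2M$ members.

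Put $\Lambda=ek/D$, so that $\Lambda\ge e$ and $\Lambda^D\ge ek$. Then

$$21k^2M\le42e^{-2}(9e)^D\Lambda^{4D}\Phi_d(|V|)\le\Lambda^{9D}\Phi_d(|V|),$$

because $42e^{-2}\cdot9e<e^5$. $\square$

It remains to fill in the stars of the concepts given by Lemma 1. The next claim combines the counting of shattered sets in [3] with the use of several consecutive thresholds in [14].

**Claim 4.** *Let $r=2s-1$ and $\delta=\alpha/r$. Suppose that $\mathrm{fat}_\delta(\mathcal H)\le D$ and $1\le D\le y$. For any $Y\subseteq X\times\mathbb R$ with $|Y|\le y$, the class $\{h^\alpha|_Y:h\in\mathcal H\}$ has a disambiguation whose size has logarithm at most*

$$D+D\log\frac{ery}D\Big(\log\frac{2y}D\Big)^{1/s}.$$

**Proof.** Let $Y^*$ consist of the points $(x,\tau+2i\delta)$ with $(x,\tau)\in Y$ and $i$ an integer, $|i|<s$. For $\mathcal F\subseteq\mathcal H$ put

$$\varphi(\mathcal F)=\mathrm{sh}(\{h^\delta|_{Y^*}:h\in\mathcal F\}).$$

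Then $\varphi(\mathcal H)\le(ery/D)^D$. Set $q=(\log(2y/D))^{1/s}\ge1$ and $\varepsilon=2^{-q^s}=D/(2y)$. We prove by induction on $|Y'|$ that, for all $Y'\subseteq Y$ and all $\mathcal F$, the class $\{h^\alpha|_{Y'}:h\in\mathcal F\}$ has a disambiguation of size at most

$$(1+\varepsilon)^{|Y'|}\varphi(\mathcal F)^q.\tag{7}$$

This is clear if $Y'$ or $\mathcal F$ is empty. Otherwise choose $(x,\tau)\in Y'$ and put $t_j=\tau-\alpha+2j\delta$ for $0\le j\le r$. At this point we may assign 0 to any $h$ with $h(x)<t_r$, and 1 to any $h$ with $h(x)>t_0$. Define

$$a_j=\frac{\varphi(\{h\in\mathcal F:h(x)\le t_j\})}{\varphi(\mathcal F)},\qquad b_j=\frac{\varphi(\{h\in\mathcal F:h(x)\ge t_j\})}{\varphi(\mathcal F)}.$$

Applying (1) at $(x,(t_{j-1}+t_j)/2)\in Y^*$ gives $a_{j-1}+b_j\le1$. In particular $a_{s-1}\le1/2$ or $b_s\le1/2$. Reversing the order of the thresholds interchanges these cases, so assume the first.

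Suppose that $a_j^q\le a_{j-1}$ for some $1\le j<s$. Assign 0 when $h(x)\le t_j$ and 1 otherwise, and apply the induction hypothesis to the two subclasses on the remaining points. This proves (7), since $a_j^q+b_j^q\le a_{j-1}+b_j\le1$.

If there is no such $j$, then $a_0^q\le a_{s-1}^{q^s}\le\varepsilon$. Split at $t_0$ instead. Again (7) follows, since $a_0^q+1\le1+\varepsilon$.

Finally, take $Y'=Y$ and $\mathcal F=\mathcal H$, and use $(1+\varepsilon)^y\le2^D$. $\square$

We can now prove the theorem. Put $d=\mathrm{fat}_\alpha(\mathcal H)\le D$ and $\lambda=\log(9sk/D)>3$.

If $h$ has more than $k$ points that are $\alpha$-borderline, then by the assumption on $k$ it has more than $n-m$. A perturbation smaller than $\alpha$ brings the margin below $\gamma$ at all of them. Such hypotheses together contribute only the empty hyperconcept.

For the other hypotheses, consider $h^\alpha$ on $V=X\times\{\tau_-,\tau_+\}$. Since $\alpha\le\gamma$, each of these concepts has at most $k$ stars. Moreover,

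$$\Phi_d(2n)\le(n/k)^d(2ek/d)^d\le(n/k)^d(2ek/D)^D\le(n/k)^d\,2^{D\lambda}.$$

Lemma 1 thus gives at most $(n/k)^d2^{10D\lambda}$ partial concepts. Fill in the stars of each by Claim 4 with $y=25k^2/D$. Both logarithms in that claim are at most $2\lambda$. We obtain a disambiguation whose size has logarithm at most

$$d\log(n/k)+10D\lambda+D+4D\lambda^{1+1/s}.\tag{8}$$

For a member $z$ of this disambiguation, put

$$Z=\{x:z(x,\tau_-)=1,\ z(x,\tau_+)=0\}.$$

If $z$ extends $h^\alpha|_V$, then $\mu_h<\gamma+\alpha$ on $Z$ and $\mu_h>\gamma-\alpha$ outside $Z$. Where necessary, move $h(x)$ just inside $(\tau_-,\tau_+)$ for $x\in Z$, and to the nearer endpoint for $x\notin Z$. This gives $g\in[0,B]^X$ with $\|g-h\|_\infty<\alpha$ and $Z_g=Z$. The hyperconcept of $g$ depends only on $z$.

Including the empty hyperconcept adds at most 1 to (8). Since $1+D\le D\lambda$, the total is at most $d\log(n/k)+15D\lambda^{1+1/s}$. $\square$

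## 6. Proof of Theorem 4

Put $d=\mathrm{fat}_\alpha(\mathcal H)\le D$ and $\lambda=\log(9k/D)$. Restrict the concepts $h^\alpha$ to the at most $4n$ points $(x,\tau\pm\alpha)$ with $\tau\in\{\tau_-,\tau_+\}$. For given $x$ and $\tau$, at most one of these two points is a star, and then $|h(x)-\tau|<2\alpha$. Each concept therefore has at most $2k$ stars.

Lemma 1 gives at most

$$\Phi_d(4n)(2ek/D)^{9D}\le(n/k)^d\,2^{11D\lambda}$$

partial concepts, each with at most $100k^2/D$ stars. Fix one of them, $Q$, and let $\mathcal H_Q$ be the set of hypotheses whose concepts are compatible with it. We may assume $\mathcal H_Q\ne\emptyset$.

Let $E$ consist of the points $x$ for which $Q$ has a star with first coordinate $x$, together with those for which, for some $\tau\in\{\tau_-,\tau_+\}$,

$$Q(x,\tau-\alpha)=1\quad\text{and}\quad Q(x,\tau+\alpha)=0.$$

A point of the second kind is $2\alpha$-borderline for every $h\in\mathcal H_Q$. Hence $|E|\le100k^2/D+k\le101k^2/D$.

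If $x\notin E$, then for each $\tau$ either $Q(x,\tau+\alpha)=1$, which forces $h(x)>\tau$, or $Q(x,\tau-\alpha)=0$, which forces $h(x)<\tau$. So $Z_h\setminus E$ is the same for all $h\in\mathcal H_Q$.

It remains to count the sets $Z_h\cap E$. If $D=k$, there are at most $2^{101k}\le2^{32D\lambda}$ of them. Otherwise $D=\dim_p(\mathcal H)$. The set $Z_h\cap E$ is determined by the $2|E|$ bits recording whether $h(x)>\tau_-$ and whether $h(x)\ge\tau_+$. These vectors have VC-dimension at most $D$: a shattered set uses at most one bit for each $x$, and for its finitely many witnesses a strict threshold can be replaced by a slightly larger non-strict one. By Sauer's lemma their number is at most

$$(202ek^2/D^2)^D\le2^{3D\lambda}.$$

In both cases $|\mathcal H'_\gamma|\le(n/k)^d2^{43D\lambda}$. $\square$

## 7. Proof of Theorem 5

**(a)** Call the value $\tau_+-\alpha$ *low* and the value $\tau_++\alpha$ *high*. If $\|g-h\|_\infty<\alpha$, then $Z_g$ contains every low point of $h$ and no high point. Put $\ell=\lfloor k/d\rfloor\ge2$.

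The functions that are low at exactly $d$ points and high elsewhere have $\mathrm{fat}_\alpha\le d$, $\kappa_\alpha=0$ and

$$N_\alpha=\binom nd\ge(n/k)^d(k/d)^d.$$

This proves (a) when $\ell$ is below any fixed constant. For large $\ell$ we use the encoding of graphs from [3] and a direct product as in [4], together with a free choice of location that produces the first term.

Take the graph of Theorem 2, with bipartite pieces $(L_i,R_i)$, $1\le i\le\ell$, some possibly empty. Delete the vertices lying in no $L_i$. They are independent, so the chromatic number drops by at most 1. Among vertices belonging to exactly the same sets $L_i$ and $R_i$, keep only one. This preserves the chromatic number and leaves at most $3^\ell$ vertices.

Let $w$ be the maximum, over nonempty vertex sets $\Gamma$, of $|\Gamma|$ divided by the size of a largest independent subset of $\Gamma$. Repeatedly removing a largest independent set colours the graph with at most $1+w\ell\ln3$ colours. Hence, for large $\ell$,

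$$\log(w/2)\ge(c_1/2)\log^2\ell.\tag{9}$$

Fix a set $\Gamma$ attaining $w$.

Choose in $X$ a total of $d\lfloor n/k\rfloor$ disjoint blocks of $\ell$ points, and arrange them in $d$ equal groups. A hypothesis is specified by choosing, in each group, one block and one vertex $v\in\Gamma$. At the $i$th point of that block it is low if $v\in L_i$, high if $v\in R_i$, and equal to $\tau_+$ otherwise. Outside the chosen blocks it is high. Thus $\kappa_\alpha(\mathcal H)\le d\ell\le k$.

Only low and high values can witness $\alpha$-shattering. Two points in different blocks of one group are never both low. For points $i,j$ of the same block, the patterns (low, high) and (high, low) would require vertices in $L_i\cap R_j$ and $R_i\cap L_j$. The edge between them would lie in two pieces, which is impossible. So an $\alpha$-shattered set has at most one point in each group and none elsewhere, and $\mathrm{fat}_\alpha(\mathcal H)\le d$.

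Now let $\|g-h\|_\infty<\alpha$. The set $Z_g$ lies in the blocks chosen for $h$ and meets each of them. Since $|Z_g|\le k\le n-m$, the hyperconcept of $g$ determines $Z_g$, and hence these blocks.

In each group, the vertices consistent with $Z_g$ form an independent set, because adjacent vertices prescribe a low and a high value at some common point. One hyperconcept therefore serves at most $(|\Gamma|/w)^d$ of the $(\lfloor n/k\rfloor|\Gamma|)^d$ choices. It follows that

$$N_\alpha(\mathcal H)\ge(\lfloor n/k\rfloor w)^d\ge(n/k)^d(w/2)^d.$$

Together with (9), this proves (a).

**(b)** Choose $d$ long blocks of $\lfloor n/(2d)\rfloor$ points and $D-d$ short blocks of $\lfloor k/(2D)\rfloor$ points, all disjoint. A hypothesis selects one point from each block. It equals $\tau_+-\alpha$ at the selected points, $\tau_+$ at the other points of the short blocks, and $\tau_++2\alpha$ elsewhere. Then $\kappa_{2\alpha}(\mathcal H)\le d+k/2\le k$.

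Two points of one block are never both selected, so $\dim_p(\mathcal H)\le D$. On a short block the values differ by only $\alpha$, so $\mathrm{fat}_\alpha(\mathcal H)\le d$. Finally, $Z_h$ is the set of selected points and has size $D\le n-m$. Distinct hypotheses thus have distinct hyperconcepts, and

$$|\mathcal H'_\gamma|\ge\Big(\frac n{4d}\Big)^d\Big(\frac k{4D}\Big)^{D-d}\ge\Big(\frac nk\Big)^d\Big(\frac k{4D}\Big)^D.\qquad\square$$

## 8. Conclusions

The description length of a set of large-margin samples splits into two terms. The first, $\mathrm{fat}_\alpha(\mathcal H)\log(n/k)$, contains all the dependence on the size of the domain and has an exact coefficient. The second depends on the dimension and on $k$, the number of omitted or borderline points. We determined its order for the perturbed count at scale $\alpha$, and for the unperturbed count in terms of the pseudo-dimension. We have not shown that the exponent $1+1/s$ is best possible for $s\ge2$. Since Lemma 1 does not involve $s$, a better bound in Claim 4 would improve the second term and leave the first unchanged.
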